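# Maximum likelihood can be nearly √d times less accurate than least squares in sparse vector autoregressive models with known structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the structure of a sparse vector autoregressive (VAR) model has been learned, its coefficients are commonly fitted by maximum likelihood (ML), as in the PLVAR pipeline of Suotsalo, Xu, Corander and Pensar. For a fixed model, ML is asymptotically at least as accurate as equation-wise least squares (LS). We show that with $d$ variables this ordering can be reversed by a factor of nearly $\sqrt d$, even when the structure is known and the series is arbitrarily long. For each $\alpha<1/2$, all large $d$ and every sample size $N\ge C\log^6d$, we construct a stable Gaussian VAR(1) model that depends on $d$ and $N$. With high probability, its largest coefficient error is $O(\sqrt{\log d/N})$ under LS and at least $\min\{c,d^\alpha/\sqrt N\}$ under ML. All degrees are at most three, the contemporaneous graph is a forest, and the noise covariance and the correlation matrix of the variables have condition numbers bounded in terms of $\alpha$. Generalized least squares with the true covariance fails as well. A complementary upper bound shows that the exponent $1/2$ is sharp among well-conditioned models of bounded degree and lag length whose correlation time is at most $cN/\log d$.

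**Keywords** Vector autoregression • Maximum likelihood • Generalized least squares • Gaussian graphical models • Lower bounds

## 1 Introduction

Sparse VAR models describe networks of interacting time series in economics, psychology and neuroscience [1, 2, 3]. Their structure consists of a temporal graph, which locates the non-zero lag coefficients, and a contemporaneous graph, which locates the non-zero entries of the noise precision matrix. Individual coefficients are read as connection strengths, so each of them should be estimated accurately.

There are two standard ways to fit a given structure. LS regresses every variable on its own parents. ML also uses the correlations between the equations, by alternating generalized least squares (GLS) [4] with estimation of the noise covariance. Davis, Zang and Zheng [5] fit sparse lag matrices in this way. Suotsalo et al. [3] constrain both graphs. Their PLVAR method learns the structure by pseudo-likelihood and then applies the alternating procedure, with high-dimensional systems as the intended use.

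The preference for ML has good classical support. With strictly exogenous regressors, GLS with the true covariance is unbiased, and no coefficient has a larger variance than under LS. With lagged regressors the comparison holds asymptotically for each fixed stable model [1, Section 5.2]. Drton and Eichler [6] prove asymptotic efficiency of the alternating procedure for independent observations from chain graph models. They assume at least as many observations as variables in each block regression, and they do not guarantee a global maximum, since the likelihood can be multimodal [7].

Less is known in high dimensions. The bounds for penalized likelihood in [8, 9] control the total error over all parameters. With order $d$ edges they give entrywise consistency only for $N\gg d\log d$. For independent data, Ravikumar et al. [10] obtain entrywise bounds from logarithmically many observations, but their constants depend on the absolute row sums of an inverse Hessian. Kelner et al. [11] report experiments in which the graphical lasso needs polynomially many independent observations from Gaussian free fields. These results leave open whether fitting a known, well-conditioned VAR structure of bounded degree by ML is as safe as fitting it by LS.

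We show that it is not. Feedback from past errors to a regressor causes a small bias [12], which grows when the regressor is persistent [13]. Such biases are known to matter when many equations share a parameter [14, 15]. In our example no parameter is shared, and each variable has only a few neighbors. The likelihood equations nevertheless collect the biases of order $d$ equations into one coefficient.

The paper makes three contributions, all for stable Gaussian models of bounded degree and lag length, with well-conditioned noise covariance and regressor correlation matrices. Let $\tau$ bound the correlation time, as defined in Section 1.2. 1) For every $\alpha<1/2$ and $N\ge C\tau\log^6d$, we exhibit an error term $d^\alpha\sqrt\tau/N$ for GLS, and the same term capped at a constant for ML. LS has no such term. 2) By letting $\tau$ grow with $N$, we show that ML can need nearly $d$ observations where LS needs polylogarithmically many, and that no sample size removes the worst-case loss. 3) We prove that the extra error is at most $Cd^\beta\sqrt\tau/N$ for some $\beta<1/2$ once $N\ge C(\tau\log d+d^\beta\sqrt\tau)$. In that range the procedure of [3] converges to the unique global maximum of the likelihood.

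The rest of this section fixes the model class. Section 2 describes the estimators and the construction, Section 3 presents the results, and Section 4 discusses their scope. Appendix A contains the fitting algorithm. Appendices B and C contain the formal theorems and their proofs.

### 1.1 VAR models

We consider the stationary solution of a stable $d$-dimensional model

$$y_t=\sum_{i=1}^kA_iy_{t-i}+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d. }\mathcal N(0,\Sigma),\tag{1}$$

observed at times $1-k,\dots,N$. Put $A=[A_1\cdots A_k]$ and $\Omega=\Sigma^{-1}$. Let $D$ be the diagonal matrix of standard deviations of the stacked vector $(y_{t-1},\dots,y_{t-k})$. The standardized regressors are $x_t=D^{-1}(y_{t-1},\dots,y_{t-k})$, and $\Gamma$ is their covariance matrix.

We write $\|M\|$ for the operator norm and $\|M\|_p$ for the $\ell_p$ norm of the entries. Thus $\|M\|_2$ is the Frobenius norm and $\|M\|_\infty$ is the largest absolute entry. The trace inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$. Throughout,

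$$r=\sqrt{\log d/N}.$$

The positive constants $c$ and $C$ may change between occurrences. They never depend on $d$, $N$ or $\tau$.

### 1.2 Graphical VAR modeling

The temporal graph $G_d$ and the contemporaneous graph $G_u$ record the supports of $A$ and $\Omega$ [2, 16]. Let $\Pi_d$ and $\Pi_u$ set all entries outside these supports to zero. For $\kappa,\tau\ge2$, the class $\mathcal M(k,s,\kappa,\tau)$ consists of the models (1) with the following properties.

- **Sparsity.** Each row and column of $A$ has at most $s$ non-zero entries, and $G_u$ has maximum degree at most $s$.
- **Conditioning.** The eigenvalues of $\Sigma$ and $\Gamma$ lie in $[1/\kappa,\kappa]$.
- **Correlation time.** For all $\omega$, $\big\|\sum_h\operatorname{Cov}(x_{t+h},x_t)e^{-ih\omega}\big\|\le\kappa\tau$.

The last property implies that the covariance matrix of $(x_1,\dots,x_N)$ has norm at most $\kappa\tau$. We also have $D\succeq\kappa^{-1/2}I$, because a variable has at least the variance of its innovation.

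## 2 Methods

### 2.1 Estimating the parameters

Every estimator below is given the true structure. Describe a candidate lag matrix $\hat A$ by $\Delta=(\hat A-A)D$, and let $K$ be a candidate precision matrix. The pair is admissible if $\Pi_d\Delta=\Delta$, $\Pi_uK=K$ and $K\succ0$. Define

$$S=\frac1N\sum_t\epsilon_t\epsilon_t^\top,\qquad W=\frac1N\sum_t\epsilon_tx_t^\top,\qquad \hat\Gamma=\frac1N\sum_tx_tx_t^\top,$$

and put $V=S-\Sigma$ and $U=\hat\Gamma-\Gamma$. Given the initial values, the log-likelihood is $-N\mathcal L/2$ plus a constant, where

$$\mathcal L(\Delta,K)=\operatorname{tr}(KR(\Delta))-\log\det K,\qquad R(\Delta)=S-W\Delta^\top-\Delta W^\top+\Delta\hat\Gamma\Delta^\top.$$

The likelihood equations are

$$\Pi_d[K(\Delta\hat\Gamma-W)]=0,\qquad \Pi_u[K^{-1}-R(\Delta)]=0.\tag{2}$$

The procedure of [3], reproduced as Algorithm 1, solves the two equations in turn, starting from $K=I$. Its first lag estimate is *LS* and its second is *feasible GLS*. By *GLS* we mean the solution of the first equation with $K=\Omega$. A *likelihood fit* is any admissible solution of (2), or the output of Algorithm 1 with a tolerance $0<\delta\le1$. Every ML estimate is a likelihood fit.

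### 2.2 A tree model

Fix $0<\alpha<1/2$. Let $T$ be the complete binary tree of depth $L$, with root $o$, parent map $\pi$ and adjacency matrix $\mathbf T$. The map $z\mapsto(z_{\pi(v)})_{v\ne o}$ has norm at most $\sqrt2$, so $\|\mathbf T\|\le\sqrt8$. Put

$$\lambda=2^\alpha,\qquad b'=\frac{\lambda}{\lambda^2+2}<\frac1{\sqrt8}.$$

Choose $b\in(b',1/\sqrt8)$ and let $\Omega_T=I-b\mathbf T$. Then $\|\Omega_T^{-1}\|\le\sigma:=(1-b\sqrt8)^{-1}$.

For an integer $m$, let $Q_0=\sum_{j=0}^m\binom{2j}{j}$ and $Q_1=\sum_{j=1}^m\binom{2j}{j-1}$. Corresponding terms have ratio $j/(j+1)$, so $Q_1\le Q_0$ and $Q_1/Q_0\to1$ as $m\to\infty$. We can therefore fix $m$, and then $a>0$, such that

$$\frac{bQ_1-3}{Q_0+3}\ge b',\qquad b\sqrt8+\frac{24}{Q_0}<1,\qquad a^2(\sigma+1)\le\frac1{3(Q_0+2)}.\tag{3}$$

These numbers depend only on $\alpha$.

Form $T^+$ by attaching a path of $m$ further ancestors above $o$. Define $(Fz)_v=z_v+z_{\pi(v)}$ on $T^+$, omitting the second term at the top vertex. The model has blocks $Z^1,\dots,Z^m$ indexed by $T^+$ and blocks $X,Y,Y',P$ indexed by $T$. For $\tau\ge2$ and $\rho=\sqrt{1-1/\tau}$, they evolve as

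$$\begin{aligned}
Z^1_t&=\zeta^1_t,\qquad Z^j_t=FZ^{j-1}_{t-1}+\zeta^j_t\quad(2\le j\le m),\\
X_t&=\tau^{-1/2}P_{t-1}+(FZ^m_{t-1})|_T+\zeta^X_t,\\
Y_t&=X_{t-1}+e_t,\qquad Y'_t=X_{t-1}+e'_t,\\
P_t&=\rho P_{t-1}+a(Y_{t-1}-Y'_{t-1})+\zeta^P_t.
\end{aligned}\tag{4}$$

The noise vectors are independent. We take $e_t\sim\mathcal N(0,\Omega_T^{-1})$, and all the others are standard normal. Given $d$, we use the largest $L$ for which (4) has at most $d$ variables, and fill the remaining coordinates with independent standard white noise. For large $d$ this gives $2^L\ge cd$.

The *root coefficient* is the coefficient of $X_o$ in the equation of $Y_o$. Its true value is 1.

### 2.3 Properties of the model

All in-degrees and out-degrees in (4) are at most three. The graph $G_u$ is the tree $T$ together with isolated vertices. After $Y$ is replaced by $Y-Y'$, the system is block triangular with diagonal blocks $0$ and $\rho I$, so it is stable.

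Since $Y_t-Y'_t=e_t-e'_t$, the block $P$ is an autoregression with coefficient $\rho$, driven by white noise with covariance

$$\Lambda=I+a^2(\Omega_T^{-1}+I),\qquad \|\Lambda-I\|\le\frac1{3(Q_0+2)}.$$

Moreover, $X_t=\tau^{-1/2}P_{t-1}+\nu_t$, where $\nu_t=\zeta^X_t+\sum_{j=1}^m(F^j\zeta^{m+1-j}_{t-j})|_T$ is white noise independent of $P$ and $e$. Its covariance $Q$ satisfies $I\preceq Q\preceq CI$. For $v\in T$ and $j\le m$ we have $(F^jz)_v=\sum_i\binom jiz_{\pi^i(v)}$. Vandermonde's identity then gives $Q_{vv}=Q_0$, and $Q_{vw}=Q_1$ on the edges of $T$.

Neighboring regressors are thus highly correlated, although $Q$ stays well conditioned as $L$ grows. Averaging along ancestral paths to obtain this effect is the standard argument that trees have Yu's property A [17].

To check the conditioning, replace $P$ by $\bar P=\tau^{-1/2}P$. This block has covariance $\Lambda$ and spectral density at most $4\tau\Lambda$. The remaining variables $O_t$ are moving averages of $\bar P$ and the noise, of bounded length and with coefficients of bounded norm. Hence the joint covariance is at most $CI$ and the joint spectral density is at most $C\tau I$.

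The standard deviation of $u^\top\bar P_t+w^\top O_t$ is at least $c\|w\|_2$ because of the noise at time $t$. It is also at least $\|u\|_2-C\|w\|_2$ because $\Lambda\succeq I$. The joint covariance is therefore at least $cI$. It follows that the model belongs to $\mathcal M(1,3,\kappa,\tau)$ with $\kappa$ depending only on $\alpha$. It has no weak edges, since all non-zero entries of $AD$ and $\Omega$ have absolute value at least $c$.

## 3 Results

### 3.1 Lower bound

Consider model (4) with large $d$ and $N\ge C\tau\log^6d$. Theorem 1 in Appendix B gives the following bounds with probability at least $1-1/d$. LS satisfies

$$\|\hat A-A\|_\infty\le Cr.\tag{5}$$

The GLS and feasible GLS estimates of the root coefficient are at most

$$1+Cr-c\,\frac{d^\alpha\sqrt\tau}{N}.\tag{6}$$

Every likelihood fit satisfies

$$\|\hat A-A\|_\infty\ge\min\Big\{c,\ c\,\frac{d^\alpha\sqrt\tau}{N}-Cr\Big\}.\tag{7}$$

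The feedback through $P$ biases the estimating equation of each $Y_v$ by order $\sqrt\tau/N$, with the same sign at every vertex. LS solves each equation separately, so its bias stays below the sampling noise. GLS couples the equations through a matrix that is nearly proportional to $\Omega_T$. The root row of its inverse has bounded Euclidean norm, which keeps the first-order noise small. That row sums to at least $cd^\alpha$, however, and the sum multiplies the common bias.

### 3.2 Arbitrarily long series

Given $\alpha$, apply (5)–(7) with a larger exponent $\alpha'<1/2$ and with $\tau=N/(C\log^6d)$. This is allowed for every $N\ge2C\log^6d$. For large $d$, the factor $d^{\alpha'-\alpha}$ absorbs the logarithms and constants. On this model the errors are as follows.

| Estimator | Largest coefficient error |
|---|---|
| LS | at most $C\sqrt{\log d/N}$ |
| GLS and feasible GLS | at least $d^\alpha/\sqrt N$ |
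| Every likelihood fit | at least $\min\{c,\ d^\alpha/\sqrt N\}$ |

If $N=o(d^{2\alpha})$, then LS is consistent and ML is not, and the GLS estimate of a coefficient equal to 1 tends to $-\infty$. For every $N\ge d$, however large, the ML error exceeds the LS error by a factor of at least $cd^\alpha/\sqrt{\log d}$.

### 3.3 Sharpness

Consider any model in $\mathcal M(k,s,\kappa,\tau)$, with $G_u$ chordal or not. Theorem 2 in Appendix C provides an exponent $\beta<1/2$ that depends only on $k,s,\kappa$. If $N\ge C(\tau\log d+d^\beta\sqrt\tau)$, then with high probability the iterates of Algorithm 1 converge to the unique ML estimate. All iterates and their limit satisfy

$$\|\hat A-A\|_\infty+\|\hat\Omega-\Omega\|_\infty\le C\Big(r+\frac{d^\beta\sqrt\tau}{N}\Big).\tag{8}$$

Each class therefore has an exponent below $1/2$, and by (7) no exponent below $1/2$ serves all classes.

The two bounds determine the polynomial sample size that ML requires. Let $\tau=2d^\gamma$ and $N=\lceil d^{\gamma'}\rceil$ with $0\le\gamma<\gamma'$. By Lemma 1, LS is entrywise consistent, uniformly over each class with fixed $k,s,\kappa$. ML has this property for all such classes if and only if

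$$\gamma'\ge\frac{1+\gamma}{2}.$$

Sufficiency follows from (8). Necessity follows from (7) with $\gamma'-\gamma/2<\alpha<1/2$.

## 4 Discussion

The results place a limit on the PLVAR pipeline that better structure learning cannot remove. They assume that the structure has been recovered exactly, and they cover the global maximum of the likelihood. Restricting $G_u$ to chordal graphs does not help, and neither does knowing $\Omega$. The failure of GLS is specific to time series, since GLS dominates LS when the regressors are strictly exogenous.

The fixed-dimensional consistency result of [3] and the classical efficiency theory are unaffected. The model in Section 3.2 becomes more persistent as $N$ grows, so it shows that efficiency is far from uniform over stable models. Our constants deteriorate as $\alpha$ approaches $1/2$, and we make no claim about the size of the effect in the experiments of [3]. When $d^\alpha\sqrt\tau/N$ diverges, we prove that the GLS error diverges, but for ML only that the error stays away from zero.

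Algorithm 1 computes LS in its first step. In the classes considered here, once $N\ge C\tau\log d$, a final coefficient that differs from its LS value by much more than $r$ is with high probability the less accurate of the two. Comparing the first and last iterates therefore detects the failure at no extra cost.

## Appendices

## A Pseudo-code for the fitting algorithm

The minimizations are over admissible arguments. We write them in terms of $\Delta$, but the estimates $\hat A_j=A+\Delta_jD^{-1}$ and $\hat\Omega_j=K_j$ depend only on the data and the structure. The tolerance used in [3] is $\delta=10^{-6}$. With $\delta=0$ the loop runs indefinitely.

**Algorithm 1** Alternating likelihood maximization [3, 6]

1. Set $K_0=I$ and $j=1$.
2. Set $\Delta_j=\arg\min_\Delta\mathcal L(\Delta,K_{j-1})$.
3. Set $K_j=\arg\min_K\mathcal L(\Delta_j,K)$.
4. If $j\ge2$ and $\frac N2[\mathcal L(\Delta_{j-1},K_{j-1})-\mathcal L(\Delta_j,K_j)]<\delta$, return $(\hat A_j,K_j)$.
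5. Increase $j$ by one and go to step 2.

## B Lower bound proof

**Theorem 1.** *For every $0<\alpha<1/2$ there are $c,C>0$ with the following property. Let $d\ge C$, $\tau\ge2$ and $N\ge C\tau\log^6d$, and let the data follow (4). With probability at least $1-1/d$, an ML estimate exists, Algorithm 1 stops for every $\delta>0$, and (5), (6) and (7) hold.*

*Proof.* We use Lemmas 1–4 below. Their events hold together with probability at least $1-1/d$ for large $d$. Lemma 1 gives (5).

Since $K$ is block diagonal, $\mathcal L$ is the sum of one term for the block $Y$ and one term for each other variable. These terms have disjoint parameters, so we can study $Y$ alone. In this proof and in Lemmas 2–4, all matrices refer to that block, with errors $e_t$ and unstandardized regressors $\xi_t=X_{t-1}$. The variances of $\xi_t$ lie in $[c,C]$, so Lemma 1 still applies.

We now have $\Omega=\Omega_T$, $\Gamma=\Lambda+Q$ and $\Delta=\operatorname{diag}(\theta)$, where $\theta_v$ is the error in the coefficient of $X_v$. A *tree entry* is a position $(v,w)$ with $v,w$ equal or adjacent.

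*The estimating equations.* Suppose that the $2\times2$ edge blocks of $R$ are positive definite. The unique solution of the second equation in (2) is then [18, Section 5.3]

$$\mathcal K(R)=\sum_{\text{edges }\{v,w\}}\big[(R_{\{v,w\}})^{-1}\big]^0-\sum_v(\deg v-1)\big[R_{vv}^{-1}\big]^0,$$

where $[\cdot]^0$ pads a matrix with zeros. Row $v$ of $\mathcal K(R)$ depends only on the edge blocks at $v$. Its first two derivatives are bounded when those blocks are within a small constant of the blocks of $\Sigma$. Also, $\mathcal K(\Sigma)=\Omega$.

Define

$$\Psi_v(\theta)=\sum_wK_{vw}(\theta_w\hat\Gamma_{wv}-W_{wv}).\tag{9}$$

Here $K=\Omega$ for GLS, $K=\mathcal K(R(\theta^{\mathrm{LS}}))$ for feasible GLS, and $K=\mathcal K(R(\theta))$ for likelihood fits. GLS, feasible GLS and the solutions of (2) are zeros of the corresponding $\Psi$.

*A point at which all equations have the same sign.* We cancel the fluctuations of $\Psi$ to second order and leave its bias in place. The device is borrowed from the perturbed test function method of homogenization [19].

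Let $H=\Omega\circ\Gamma$. Since $\Gamma\succeq2I$, the Schur product theorem gives $H\succeq2I$. Put $K^{(1)}=0$ for GLS. In the other two cases, let $K^{(1)}$ be the derivative of $\mathcal K$ at $\Sigma$ in the direction $V$. Set

$$g_v=\sum_w\Omega_{vw}W_{wv},\qquad\theta^{(1)}=H^{-1}g,$$

$$q_v=\sum_w\Omega_{vw}U_{wv}\theta^{(1)}_w+\sum_wK^{(1)}_{vw}\big(\theta^{(1)}_w\Gamma_{wv}-W_{wv}\big),\tag{10}$$

$$\theta^{(2)}=-H^{-1}(q-\mathbb Eq),\qquad\theta^*=\theta^{(1)}+\theta^{(2)}.$$

Each $\theta^{(1)}_v$ has the form $\langle M,W\rangle$ with $\|M\|_2\le C$. By Lemma 1, these coordinates and the tree entries of $V$ and $W$ are $O(r)$, while the tree entries of $U$ are $O(r\sqrt\tau)$. Lemma 3 gives

$$\|\theta^{(2)}\|_\infty\le C\sqrt\tau(\log d)^{5/2}/N\le r.$$

Consequently $R(\theta^*)$ and $R(\theta^{\mathrm{LS}})$ both equal $S+O(r^2)$ on tree entries. In all three cases, the matrix used in $\Psi(\theta^*)$ is $K=\Omega+K^{(1)}+O(r^2)$.

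Substitute this expansion into (9). The first-order terms add up to $H\theta^{(1)}-g=0$, and hence

$$\begin{aligned}
\Psi_v(\theta^*)&=q_v+(H\theta^{(2)})_v+O\big(r\sqrt\tau\,\|\theta^{(2)}\|_\infty+r^3\sqrt\tau\big)\\
&=\mathbb Eq_v+\frac{\sqrt\tau}{N}\,O\Big(\sqrt{\tau\log^6d/N}\Big).
\end{aligned}$$

By Lemma 2 and the assumption on $N$,

$$\Psi_v(\theta^*)\ge c\sqrt\tau/N\qquad\text{for every }v\in T.\tag{11}$$

*Comparison.* For GLS and feasible GLS, $\Psi$ is affine with Jacobian $K\circ\hat\Gamma=H+O(r\sqrt\tau)$. For likelihood fits, restrict $\theta$ to a cube $\|\theta\|_\infty\le c_0$ with $c_0$ small. There,

$$\partial_u\Psi_v=K_{vu}\hat\Gamma_{uv}+\sum_w(\partial_uK_{vw})(\theta_w\hat\Gamma_{wv}-W_{wv})=H_{vu}+O(c_0+r\sqrt\tau).$$

All three Jacobians vanish outside the tree entries. Choose $c_0$, and then the constant in the assumption on $N$, so that they differ from $H$ by at most 1 in each entry and $\theta^*$ lies in the cube.

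A likelihood fit outside the cube already satisfies (7). For any other estimate $\theta$ under consideration, average the Jacobian along the segment from $\theta$ to $\theta^*$. This gives

$$\bar H(\theta^*-\theta)=\Psi(\theta^*)-\Psi(\theta),$$

with $\bar H$ as in Lemma 4. That lemma and (11) imply

$$\theta_o\le Cr-c\,d^\alpha\sqrt\tau/N+C\|\Psi(\theta)\|_2.\tag{12}$$

This proves (6), and it proves (7) for solutions of (2).

*The stopping rule.* Suppose that Algorithm 1 stops at step $j$ with $\delta\le1$ and with $\theta$ in the cube. Then $\|K_j\|\le C$. No step increases any of the terms of $\mathcal L$, so

$$\frac2N\ge\mathcal L(\theta,K_{j-1})-\mathcal L(\theta,K_j)=\sum_i(\mu_i-1-\log\mu_i),$$

where the $\mu_i$ are the eigenvalues of $K_j^{-1/2}K_{j-1}K_j^{-1/2}$. The equality uses the second equation in (2). It follows that $\sum_i(\mu_i-1)^2\le C/N$, and thus $\|K_j-K_{j-1}\|_2\le C/\sqrt N$.

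The right side of (9) vanishes for $K=K_{j-1}$, whereas $\Psi(\theta)$ uses $K=K_j$. Therefore $\|\Psi(\theta)\|_2\le C/\sqrt N\le Cr$, and (12) gives (7).

*Existence.* The sample moment matrix of $(e_v,\xi_v,e_{\pi(v)},\xi_{\pi(v)})$ is at least $cI$ for every $v\ne o$. The edge blocks of $R(\theta)$ are thus positive definite for all $\theta$. Also $K\circ\hat\Gamma\succ0$ for $K\succ0$, so both steps of the algorithm are well defined.

We have $\min_K\mathcal L=|T|+\sum_v\log s_v^2(\theta)$. Here $s_o^2=R_{oo}$, and $s_v^2$ is the mean square left after regressing the residuals at $v$ on those at $\pi(v)$. The bound on the moment matrices gives $s_v^2\ge c(1+\theta_v^2)$. The profile loss therefore attains its minimum, and the same argument applies to each isolated variable. Since $\mathcal L$ is bounded below, the algorithm stops. ∎

The lemmas use four standard facts about a standard normal vector $\chi$ [20, 21]. Below, $\|\cdot\|_{L^n}$ denotes the moment norm and $n\ge2$.

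- (G1) If $\phi=\chi^\top B\chi-\operatorname{tr}B$, then $\|\phi\|_{L^2}^2\le2\|B\|_2^2$ and $\|\phi\|_{L^n}\le C(\sqrt n\,\|\phi\|_{L^2}+n\|B\|)$.
- (G2) If $\phi$ is 1-Lipschitz, then $\|\phi-\mathbb E\phi\|_{L^n}\le C\sqrt n$.
- (G3) If $\phi$ is a polynomial, then $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|_2^2$.
- (G4) If $\phi$ is a polynomial of degree at most four, then $\|\phi\|_{L^n}\le(n-1)^2\|\phi\|_{L^2}$.

We take $n=\lceil3\log d\rceil$. The $L^n$ norm of a maximum of $O(d)$ variables is then at most $C$ times their largest $L^n$ norm. By Markov's inequality, a variable exceeds three times its $L^n$ norm with probability at most $d^{-3}$.

**Lemma 1.** *Consider a model in $\mathcal M(k,s,\kappa,\tau)$ with $N\ge C\tau\log d$. For every deterministic $M$ with $\|M\|_2\le1$,*

$$\|\langle M,V\rangle\|_{L^n}\le Cr,\qquad\|\langle M,W\rangle\|_{L^n}\le Cr,\qquad\|\langle M,U\rangle\|_{L^n}\le Cr\sqrt\tau.$$

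*With probability at least $1-2d^{-3}$, LS satisfies $\|\Delta\|_\infty\le Cr$ and hence (5).*

*Proof.* Write the stacked errors as $B_\epsilon\chi$ and the stacked regressors as $B_x\chi$, where $\|B_\epsilon\|^2\le\kappa$ and $\|B_x\|^2\le\kappa\tau$. The three variables are centered quadratic forms. Their matrices have norms at most $\kappa/N$, $\kappa\sqrt\tau/N$ and $\kappa\tau/N$, respectively.

The first two variables are averages of martingale differences with bounded variances, so their variances are at most $C/N$. The variance of the third is at most

$$\frac2{N^2}\|B_x^\top(I_N\otimes M)B_x\|_2^2\le\frac{2\kappa\tau}{N}\operatorname{tr}(M\Gamma M^\top)\le\frac{C\tau}N.$$

The moment bounds now follow from (G1).

If $\mathrm{pa}$ is the parent set of variable $i$, the LS error in row $i$ is $W_{i,\mathrm{pa}}(\hat\Gamma_{\mathrm{pa},\mathrm{pa}})^{-1}$. All rows together involve $O(d)$ entries of $W$ and $U$. With the stated probability these are $O(r)$ and $O(r\sqrt\tau)$, respectively. Since $r\sqrt\tau$ is small, the inverses are bounded. ∎

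**Lemma 2.** *Under the assumptions of Theorem 1, $\mathbb Eq_v\ge c\sqrt\tau/N$ for every $v\in T$.*

*Proof.* By the Gaussian fourth-moment formula, the covariance of $e_{t',u}e_{t',u'}$ and $e_{t,w}\xi_{t,v}$ is a sum of two products. In each product the covariance between errors vanishes unless $t'=t$, and the other factor vanishes when $t'=t$. Thus $V$ and $W$ are uncorrelated, and the second sum in (10) has mean zero.

Section 2.3 gives

$$\mathbb E[\xi_{t+h}\xi_t^\top]=\rho^{|h|}\Lambda+1_{h=0}\,Q,\qquad \mathbb E[\xi_{t+h}(\Omega e_t)^\top]=1_{h\ge3}\,a\tau^{-1/2}\rho^{h-3}I.$$

Since $g_u=N^{-1}\sum_t(\Omega e_t)_u\xi_{t,u}$, the fourth-moment formula yields

$$\mathbb E[g_uU_{wv}]=\frac\psi N\Lambda_{vw}(1_{u=v}+1_{u=w}),\qquad \psi=\frac a{\sqrt\tau}\sum_{h=3}^{N-1}\Big(1-\frac hN\Big)\rho^{2h-3}.$$

The terms with $3\le h\le\tau+3$ are bounded below by a positive constant, so $\psi\ge c\sqrt\tau$. We obtain

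$$\mathbb Eq_v=\frac\psi N\sum_w\Omega_{vw}\Lambda_{vw}\big[(H^{-1})_{wv}+(H^{-1})_{ww}\big].$$

The term $w=v$ of this sum is at least $2/H_{vv}\ge2/(Q_0+2)$. There are at most three other non-zero terms. By $\|H^{-1}\|\le1/2$ and the bound on $\Lambda-I$, each has absolute value at most $1/(3(Q_0+2))$. The sum is therefore at least $1/(Q_0+2)$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, $\|H^{-1}(q-\mathbb Eq)\|_\infty\le C\sqrt\tau(\log d)^{5/2}/N$ with probability at least $1-d^{-2}$.*

*Proof.* Let $e_v,\xi_v\in\mathbb R^N$ be the series at vertex $v$, all written as linear functions of $\chi$. The matrix $\Theta=(\rho^{|t-t'|})_{t,t'\le N}$ has trace $N$ and norm at most $4\tau$. The covariance of $(e_v)_v$ is at most $CI$. The covariance of $(\xi_v)_v$ is

$$\Lambda\otimes\Theta+Q\otimes I\preceq C\,I\otimes(\Theta+I).$$

Put

$$J=N^{-1}\max_v\{\xi_v^\top\xi_v+e_v^\top(\Theta+I)e_v\}.$$

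The square root of each expression in braces has mean at most $C\sqrt N$ and is $C\sqrt\tau$-Lipschitz in $\chi$. Hence $\mathbb EJ^2\le C$ by (G2).

Let $M$ be supported on tree entries. Differentiate $\langle M,W\rangle=N^{-1}\sum_{v,w}M_{wv}e_w^\top\xi_v$ with respect to $\chi$, and do the same for $V$ and $U$. Each row and column of $M$ has at most four non-zero entries, so the covariance bounds give

$$\|\nabla\langle M,W\rangle\|_2^2+\|\nabla\langle M,V\rangle\|_2^2\le\frac{CJ}N\|M\|_2^2,\qquad \|\nabla\langle M,U\rangle\|_2^2\le\frac{C\tau J}N\|M\|_2^2.\tag{13}$$

These bounds hold at every $\chi$, simultaneously for all such $M$.

Let $m_1$ be the largest absolute value among the coordinates of $\theta^{(1)}$ and the tree entries of $W$. Let $m_2$ be the largest absolute tree entry of $U$ and $V$. Lemma 1 gives $\mathbb Em_1^4\le Cr^4$ and $\mathbb Em_2^4\le C\tau^2r^4$.

Fix a unit vector $z$. By (10), $z^\top q$ is bilinear in the tree entries of $W$ and of $(U,V)$. Its derivative with respect to $(U,V)$ has Euclidean norm at most $Cm_1$. Its derivative with respect to $W$ has norm at most $Cm_2$, because the linear map $W\mapsto\theta^{(1)}$ is bounded in Euclidean norm. The chain rule, (13) and (G3) give

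$$\operatorname{Var}(z^\top q)\le\frac CN\,\mathbb E\big[J(\tau m_1^2+m_2^2)\big]\le\frac{C\tau\log d}{N^2}.$$

The rows of $H^{-1}$ have norm at most $1/2$, and $q$ has degree four in $\chi$. The claim follows from (G4), Markov's inequality and a union bound. ∎

**Lemma 4.** *Let $\bar H$ be supported on tree entries, with $\|\bar H-H\|_\infty\le1$. Then $\|\bar H^{-1}\|\le C$, all entries of $\bar H^{-1}$ are non-negative, and $\sum_v(\bar H^{-1})_{ov}\ge cd^\alpha$.*

*Proof.* We have $H=Q_0I-bQ_1\mathbf T+\Omega\circ\Lambda$ and $\|\Omega\circ\Lambda\|_\infty\le2$. Write $\bar H=(Q_0+3)(I-B)$. By (3), the inequalities

$$b'\mathbf T\le B\le b\mathbf T+6(I+\mathbf T)/Q_0$$

hold entrywise. Thus $\|B\|\le b\sqrt8+24/Q_0<1$. The Neumann series shows that $\|\bar H^{-1}\|\le C$ and that, entrywise,

$$\bar H^{-1}\ge(Q_0+3)^{-1}(I-b'\mathbf T)^{-1}\ge0.$$

Define a vector $f$ by giving each vertex at depth $i$ the value

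$$f_i=\lambda^{-(i+1)}-(\lambda/2)^{i+1}.$$

This sequence satisfies $f_{-1}=0$, $f_0>0$ and $f_i=b'(f_{i-1}+2f_{i+1})$. Hence $(I-b'\mathbf T)f$ vanishes except at the leaves, where it equals $2b'f_{L+1}\le\lambda^{-L}$. Multiplying by the non-negative inverse gives

$$\sum_v\big[(I-b'\mathbf T)^{-1}\big]_{ov}\ge f_0\lambda^L=f_02^{\alpha L}\ge cd^\alpha.\qquad∎$$

## C Upper bound proof

**Theorem 2.** *For all $k,s,\kappa$ there are $\beta<1/2$ and $C$ with the following property. Consider a model in $\mathcal M(k,s,\kappa,\tau)$ with $d\ge C$ and $N\ge C\tau\log d$. With probability at least $1-1/d$, GLS satisfies $\|\hat A-A\|_\infty\le C(r+d^\beta\sqrt\tau/N)$. If also $N\ge Cd^\beta\sqrt\tau$, then on the same event the ML estimate exists and is unique, the iterates of Algorithm 1 with $\delta=0$ converge to it, and all iterates and their limit satisfy (8).*

*Proof.* Call a matrix or a support *sparse* if it has at most $C$ non-zero entries in each row and column. For admissible arguments, $\mathcal L$ involves only sparse sets of entries of $U$, $V$ and $W$. Set the other entries to zero, and redefine $S=\Sigma+V$ and $\hat\Gamma=\Gamma+U$. This changes neither $\mathcal L$ nor the equations (2).

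On matrices with the respective supports, define

$$\mathcal H\Delta=\Pi_d(\Omega\Delta\Gamma),\qquad\mathcal JM=\Pi_u(\Sigma M\Sigma).$$

Both operators are self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$. Put $\Delta^*=\mathcal H^{-1}\Pi_d(\Omega W)$ and $M^*=-\mathcal J^{-1}V$. Their entries are linear forms in $W$ or $V$ whose coefficients have bounded Euclidean norm. By Lemma 1, with probability at least $1-1/d$,

$$\|V\|_\infty,\ \|W\|_\infty,\ \|\Delta^*\|_\infty,\ \|M^*\|_\infty,\ \|\Delta_1\|_\infty\le Cr,\qquad\|U\|_\infty\le Cr\sqrt\tau.\tag{14}$$

By sparsity, the same bounds hold in operator norm. The rest of the proof, including Lemmas 6 and 7, takes place on this event, with $r\sqrt\tau$ small.

Take $p>2$ from Lemma 5, fix $\beta\in(1/p,1/2)$, and let

$$\eta=r+d^{1/p}r^2\sqrt\tau\le r+Cd^\beta\sqrt\tau/N.$$

Lemma 6(a) with $K=\Omega$ gives the bound for GLS.

Under the additional assumption on $N$, $\eta$ is as small as we wish. Write $K_j=\Omega+M^*+M'_j$. Lemma 6(b), applied to $\Delta_1$ with $\Delta'=0$, gives $\|M'_1\|_p\le C\eta$.

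Suppose that $\|M'_j\|_p\le c$. Then $\|K_j-\Omega\|_\infty$ is small and $\|K_j-\Omega\|_p\le Cd^{1/p}r+c$. The two parts of Lemma 6 give, in turn,

$$\|\Delta_{j+1}-\Delta^*\|_p\le C\eta,\qquad\|M'_{j+1}\|_p\le C\eta\le c.$$

The constants do not depend on $j$. By induction, all iterates exist and satisfy (8).

The iterates remain in a compact set of admissible pairs. Let $(\hat\Delta,\hat K)$ be an accumulation point, so that the losses decrease to $\mathcal L(\hat\Delta,\hat K)$. For admissible $\Delta$ and $K$,

$$\mathcal L(\Delta_j,K)\ge\mathcal L(\Delta_j,K_j),\qquad\mathcal L(\Delta,K_j)\ge\mathcal L(\Delta_{j+1},K_{j+1}).$$

Passing to the limit shows that $(\hat\Delta,\hat K)$ minimizes $\mathcal L$ in each argument separately. It therefore solves (2). By Lemma 7 it is the unique global minimizer, so the whole sequence converges to it. ∎

The next lemma adapts Meyers' interpolation argument for elliptic equations [22]. The use of Brouwer's theorem in Lemma 6 follows [10].

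**Lemma 5.** *Let $\Pi$ project onto a sparse support, and let $M$ be sparse. For all matrices $B,B'$ and $2\le p\le\infty$,*

$$\|\Pi(BMB')\|_p\le C\|B\|\,\|B'\|\,\|M\|_p.\tag{15}$$

*For some $p>2$ depending only on $k,s,\kappa$, the operators $\mathcal H^{-1}$ and $\mathcal J^{-1}$ have norm at most $C$ on $\ell_p$.*

*Proof.* Inequality (15) is immediate for $p=2$. For $p=\infty$ it follows from $\|M\|\le C\|M\|_\infty$. The Riesz–Thorin theorem gives the remaining cases.

The operator $I-\kappa^{-2}\mathcal H$ has norm at most $1-\kappa^{-4}$ on $\ell_2$ and at most $C$ on $\ell_\infty$. Its norm on $\ell_p$ is at most $(1-\kappa^{-4})^{2/p}C^{1-2/p}$, which is less than one for $p$ close to 2. The Neumann series then bounds $\mathcal H^{-1}$. The same argument applies to $\mathcal J$. ∎

**Lemma 6.** *(a) If $K$ is admissible and $\|K-\Omega\|_\infty\le c$, then $\mathcal L(\cdot,K)$ has a unique minimizer $\Delta$, and*

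$$\|\Delta-\Delta^*\|_p\le Cr\big(\|K-\Omega\|_p+d^{1/p}r\sqrt\tau\big).$$

*(b) Let $\Delta=\Delta^\circ+\Delta'$, with both terms admissible and $\|\Delta^\circ\|_\infty\le Cr$. If $\varrho:=d^{1/p}r^2+\|\Delta'\|_p^2\le c$, then $\mathcal L(\Delta,\cdot)$ has a unique minimizer $\Omega+M^*+M'$, and $\|M'\|_p\le C\varrho$.*

*Proof.* (a) By (15), the operator $\hat{\mathcal H}\Delta=\Pi_d(K\Delta\hat\Gamma)$ differs from $\mathcal H$ by at most $C(\|K-\Omega\|_\infty+r\sqrt\tau)$ on $\ell_p$. It therefore has a bounded inverse. The loss is convex in $\Delta$, and the first equation in (2) reads

$$\hat{\mathcal H}(\Delta-\Delta^*)=\Pi_d\big[(K-\Omega)(W-\Delta^*\hat\Gamma)-\Omega\Delta^*U\big].$$

The bound follows from (14) and (15).

(b) Put $M=M^*+M'$. We have

$$(\Omega+M)^{-1}=\Sigma-\Sigma M\Sigma+\Sigma M\Sigma M(\Omega+M)^{-1}.$$

The second equation in (2) is thus equivalent to

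$$M'=\mathcal J^{-1}\Pi_u\big[\Sigma M\Sigma M(\Omega+M)^{-1}-(R(\Delta)-S)\big].\tag{16}$$

For symmetric $M'$ with the admissible support and $\|M'\|_p\le c$, we have $\Omega+M\succeq I/(2\kappa)$. Expand $M=M^*+M'$ and $\Delta=\Delta^\circ+\Delta'$ in the quadratic terms. Apply (15) to each product, placing the $\ell_p$ norm on a primed factor whenever there is one. This bounds the $\ell_p$ norm of the right side of (16) by

$$C\big(d^{1/p}r^2+r\|\Delta'\|_p+\|\Delta'\|_p^2+r\|M'\|_p+\|M'\|_p^2\big)\le C_1\big(\varrho+\|M'\|_p^2\big).$$

For small $\varrho$, the right side maps the ball of radius $2C_1\varrho$ of such matrices continuously into itself. Brouwer's theorem gives a fixed point. It yields the unique minimizer because $\mathcal L$ is strictly convex in $K$. ∎

**Lemma 7.** *Let $(\hat\Delta,\hat K)$ be an admissible solution of (2) with $\|\hat\Delta\|_\infty+\|\hat K-\Omega\|_\infty\le C\eta$. If $\eta$ is small enough, this pair is the unique global minimizer of $\mathcal L$.*

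*Proof.* Put $\hat W=W-\hat\Delta\hat\Gamma$, so that $\|\hat W\|\le C\eta$. The eigenvalues of $\hat K$ and $\hat\Gamma$ lie in $[1/(2\kappa),2\kappa]$. For any admissible pair $(\hat\Delta+\Xi,K)$, the second equation in (2) gives

$$\mathcal L(\hat\Delta+\Xi,K)-\mathcal L(\hat\Delta,\hat K)=\mathcal D-2\operatorname{tr}(\Xi^\top K\hat W)+\operatorname{tr}(\hat\Gamma\,\Xi^\top K\Xi).\tag{17}$$

Here $\mathcal D=\sum_i(\mu_i-1-\log\mu_i)$, and the $\mu_i$ are the eigenvalues of $\hat K^{-1/2}K\hat K^{-1/2}$. The last term in (17) is at least $\operatorname{tr}(\Xi^\top K\Xi)/(2\kappa)$.

For a column $l$, let $I_l$ consist of the support of column $l$ of $A$ together with its neighbors in $G_u$. Let $w_l$ be column $l$ of $\hat W$ with the entries outside $I_l$ set to zero, and let $h_l=\|(K-\hat K)_{I_l,I_l}\|$. Then $\operatorname{tr}(\Xi^\top K\hat W)=\sum_l\Xi_l^\top Kw_l$. The first equation in (2) gives $\Xi_l^\top\hat Kw_l=0$.

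If $h_l\le1/(4\kappa)$, then $|\Xi_l^\top Kw_l|\le C\eta h_l\|\Xi_l\|_2$ and $K_{I_l,I_l}\succeq I/(4\kappa)$. If $h_l>1/(4\kappa)$, then $w_l^\top Kw_l\le C\eta^2h_l$, and we use the Cauchy–Schwarz inequality for the form $K$. In both cases,

$$2|\Xi_l^\top Kw_l|\le\frac1{4\kappa}\Xi_l^\top K\Xi_l+C\eta^2\min\{h_l^2,h_l\}.\tag{18}$$

Split the spectral decomposition of $\hat K^{-1/2}K\hat K^{-1/2}-I$ according to whether $\mu_i\le2$. This gives $K-\hat K=M_1+M_2$, where $\|M_1\|_2^2\le C\mathcal D$, $M_2\succeq0$ and $\operatorname{tr}M_2\le C\mathcal D$. Since $h_l\le\|(M_1)_{I_l,I_l}\|_2+\operatorname{tr}(M_2)_{I_l,I_l}$,

$$\min\{h_l^2,h_l\}\le4\|(M_1)_{I_l,I_l}\|_2^2+2\operatorname{tr}(M_2)_{I_l,I_l}.$$

Each index belongs to at most $s(s+1)$ of the sets $I_l$, so the sum over $l$ is at most $C\mathcal D$. By (18), the difference (17) is at least

$$(1-C\eta^2)\mathcal D+\frac1{4\kappa}\operatorname{tr}(\Xi^\top K\Xi).$$

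For small $\eta$, this is positive unless $K=\hat K$ and $\Xi=0$. ∎
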